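\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\operatorname{mc}}

\begin{document}

\title{\Large\bf One Smaller Alphabet Can Make Factorized\\ Multi-Information Maximization NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the average multi-information over a given family of margins, for variables with different numbers of states. If the allowed alphabet sizes are totally ordered by divisibility, all margins can be maximized at once, as in the case of equal sizes treated by Merkh and Mont\'ufar. We show that for every other set of sizes, with the family of margins as input, the maximum is NP-hard to approximate within some constant factor. This holds already for connected bipartite families of pairs in which one variable is binary and all others are ternary, although the full multi-information of such a system has a closed-form maximum.
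\end{abstract}

\section{Introduction}

The multi-information of finitely many random variables is the divergence of their joint distribution from the product of its margins. Ay~\cite{Ay} initiated the study of its maximizers. Ay and Knauf~\cite{AK} described them whenever a natural entropy bound is attained, which includes all systems whose variables have the same number of states. Algorithms for other systems, and for other exponential families, were developed by Rauh~\cite{Rauh} and by Alexandr and Ho\c{s}ten~\cite{AH}.

Merkh and Mont\'ufar~\cite{MM} introduced a proxy that is cheaper to evaluate: the factorized multi-information $I_\Lambda$, which averages the multi-information over a family $\Lambda$ of margins. For variables with a common alphabet size, they showed that if $\Lambda$ is connected and covers all variables, then $I_\Lambda$ has the same maximizers as the multi-information \cite[Theorem~11]{MM}. The analysis rests on the fact that a single distribution maximizes all margins simultaneously. In their concluding section they suggest that a characterization should also be obtainable for variables with different alphabet sizes.

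We determine the sets of sizes to which an efficient description of the maximizers can extend, assuming $\mathrm{P}\neq\mathrm{NP}$. If any two sizes are comparable under divisibility, the extension follows quickly from~\cite{AK}. Our main result is that it goes no further. For any integers $2\le a<b$ with $a\nmid b$, the maximum of $I_\Lambda$ is NP-hard to approximate within a constant depending on $a$ and $b$. This remains true when $\Lambda$ is the edge set of a sparse connected bipartite graph, \emph{a single variable} has $a$ states, and all others have $b$ states. If that variable had $b$ states as well, the maximum would be $\log b$ and the maximizers would not depend on the graph. On the same state space we find the maximum of the full multi-information in closed form. Thus the proxy can be much harder to maximize than the functional it replaces. The hardness cannot be raised to arbitrary factors: for all alphabet sizes, one explicit distribution achieves $94.6\%$ of the maximum for every $\Lambda$.

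Several problems of optimizing an information measure are known to be hard. Examples are minimum-entropy coupling and related divergence maximization problems~\cite{KSS}, information-theoretic clustering~\cite{CL}, and the information bottleneck~\cite{BV}; see also~\cite{Compton} for an approximation scheme for couplings. In these hardness results, probability distributions are part of the input and the alphabets grow. In our problem the alphabets are fixed, the optimization is over the entire probability simplex, and the input is an unweighted graph. We are not aware of an earlier hardness result in this setting.

The outline of the reduction, with three terminals and one gadget for each edge of a Max-Cut instance, comes from the work of Dahlhaus et al.~\cite{DJPSY} on multiterminal cuts and of Karzanov~\cite{Karzanov} on $0$-extensions of metrics. Here, however, no variable can be fixed as a terminal, and the other variables range over a continuum. We use the exceptional variable to produce a small bias away from the uniform distribution. The bias forces three variables to stay slightly apart, and the concavity of the entropy then turns the choices of the remaining variables into a cut.

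\medskip

Section~\ref{sec:def} contains definitions and two estimates for the entropy distance. Section~\ref{sec:I} treats the full multi-information. Section~\ref{sec:chain} treats divisible alphabet sizes and gives the general approximation. In Section~\ref{sec:hard} we prove the main theorem, using a cost function that is analyzed in Section~\ref{sec:cost} and a method for removing weights that is given in Section~\ref{sec:weights}. Section~\ref{sec:disc} discusses the scope of the results.

\section{Multi-information and entropy distance}
\label{sec:def}

Let $X_1,\ldots,X_n$ be random variables, where $X_i$ has $N_i\ge2$ states. Logarithms are natural. The multi-information is
\[
I(X_1,\ldots,X_n)=\sum_{i=1}^n H(X_i)-H(X_1,\ldots,X_n).
\]
For two variables it is the mutual information $MI$. Following~\cite{MM}, for a nonempty family $\Lambda$ of nonempty subsets of $\{1,\ldots,n\}$ we put
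\[
I_\Lambda=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}I\big((X_i)_{i\in\lambda}\big).
\]
Maxima are taken over all joint distributions unless stated otherwise.

We use the entropy distance of Shannon~\cite{Shannon}, normalized as
$d(X,Y)=\frac12\big(H(X|Y)+H(Y|X)\big)$, so that
\begin{equation}\label{eq:MId}
MI(X,Y)=\tfrac12\big(H(X)+H(Y)\big)-d(X,Y).
\end{equation}
The \emph{excess} of a sequence of variables is
\[
e(T_0,\ldots,T_k)=\sum_{i=1}^k d(T_{i-1},T_i)-d(T_0,T_k).
\]
The next lemma is a quantitative form of the triangle inequality for $d$.

\begin{lemma}\label{lem:excess}
We have $e(T_0,\ldots,T_k)\ge H(T_1,\ldots,T_{k-1}|T_0,T_k)\ge0$. For three variables, $e(A,B,C)=H(B|A,C)+MI(A,C|B)$.
\end{lemma}

\begin{proof}
Expanding the definition gives
\[
e(T_0,\ldots,T_k)=\Big(H(T_0)+\sum_{i=1}^kH(T_i|T_{i-1})\Big)-H(T_0,T_k).
\]
By the chain rule, the term in parentheses is at least $H(T_0,\ldots,T_k)$. For $k=2$ the difference is $MI(T_0,T_2|T_1)$.
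\end{proof}

For a $b$-ary variable $X$ write $\delta(X)=\log b-H(X)\ge0$. Let $u$ be the uniform distribution on $b$ states. If $X$ has distribution $u+\eps z$ with $z$ bounded, then Taylor expansion gives, with the Euclidean norm,
\begin{equation}\label{eq:taylor}
\delta(X)=\tfrac b2\,\eps^2\|z\|^2+O(\eps^3).
\end{equation}
If $X,Y$ are $b$-ary and $q=\Pr(X\ne Y)$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
d(X,Y)\le q\log(1/q)+q(1+\log b).
\end{equation}

\begin{lemma}\label{lem:small}
Let $\eps\to0$ and $\ell=\log(1/\eps)$. Let $X,Y$ be $b$-ary variables, depending on $\eps$, with $\delta(X)\to0$.
\begin{enumerate}
\item[(a)] If $\Pr(X\ne Y)=O(\eps)$, then $d(X,Y)/\ell=\Pr(X\ne Y)+O(\eps/\ell)$.
\item[(b)] If $d(X,Y)=O(\eps\ell)$, then $\Pr(X\ne Y)=O(\eps)$ after relabeling the states of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $q=\Pr(X\neq Y)\to0$. Then all marginal probabilities of $X$ and $Y$ are eventually at least $1/(2b)$. With $p_{ij}=\Pr(X=i,Y=j)$,
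\[
H(Y|X)\ge\sum_{i\ne j}p_{ij}\log\frac{\Pr(X=i)}{p_{ij}}\ge q\log\frac1{2bq},
\]
and likewise for $H(X|Y)$. Together with~\eqref{eq:fano} this yields
\begin{equation}\label{eq:qlogq}
d(X,Y)=q\log(1/q)+O(q).
\end{equation}
If $q=O(\eps)$, then $q\log(1/q)=q\ell+q\log(\eps/q)=q\ell+O(\eps)$, which proves (a).

For (b), let $g(y)$ be a most likely value of $X$ given $Y=y$. Since $1-\max_i p_i\le H(p)$ for every distribution $p$, we have $\Pr(X\ne g(Y))\le H(X|Y)\to0$. As $X$ is nearly uniform, $g$ is eventually onto, and hence a permutation. After relabeling $Y$ by $g$ we have $q\to0$, and~\eqref{eq:qlogq} gives $q\log(1/q)=O(\eps\ell)$. The function $x\log(1/x)$ is increasing near zero and equals $(1+o(1))M\eps\ell$ at $x=M\eps$, for any fixed $M>0$. Therefore $q=O(\eps)$.
\end{proof}

\section{Maximizers of the multi-information with unequal alphabets}
\label{sec:I}

We begin with the known upper bound.

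\begin{proposition}[Ay and Knauf, {\cite[Lemma~4.1 and Theorem~4.3]{AK}}]\label{prop:AK}
Let $N_k=\max_iN_i$. Then $I(X_1,\ldots,X_n)\le\sum_{i\ne k}\log N_i$. Equality holds if and only if every $X_i$ with $i\ne k$ is uniform and is almost surely a function of $X_k$.
\end{proposition}

This can be read off from the identity $I=\sum_{i\ne k}H(X_i)-H(X_1,\ldots,X_n|X_k)$.

Now fix $2\le a<b$ with $a\nmid b$. A uniform $a$-ary variable cannot be a function of a uniform $b$-ary variable, and the next lemma identifies the best compromise. Split the $b$ states into $a$ blocks, with sizes $b_1,\ldots,b_a\in\{\lfloor b/a\rfloor,\lceil b/a\rceil\}$. For $t>0$ put
\[
\psi(t)=(1+t)\log\sum_{c=1}^a b_c^{1/(1+t)},
\]
and let $p_t$ be the distribution that gives each state in block $c$ a probability proportional to $b_c^{-t/(1+t)}$.

\begin{lemma}\label{lem:bias}
If $C$ is $b$-ary and $U$ is $a$-ary, then $H(C)+t\,MI(C,U)\le\psi(t)$. A distribution of $C$ extends to a joint distribution attaining equality if and only if it is a permutation of $p_t$.
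\end{lemma}

\begin{proof}
For a fixed distribution of $C$, the mutual information is convex in the conditional distribution of $U$ given $C$. Hence it is maximized by a function $U=g(C)$. Let $k_1,\ldots,k_a$ be the sizes of the fibers of $g$, and let $q_c=\Pr(U=c)$. The objective is then
\[
(1+t)H(U)+H(C|U)\le(1+t)\sum_c q_c\log\frac{k_c^{1/(1+t)}}{q_c}\le(1+t)\log\sum_c k_c^{1/(1+t)}.
\]
Both inequalities are tight exactly when $q_c$ is proportional to $k_c^{1/(1+t)}$ and $C$ is uniform on each nonempty fiber. By strict concavity of $x^{1/(1+t)}$, the last sum is largest exactly when the integers $k_c$ differ by at most one.
\end{proof}

Since $a\nmid b$, both block sizes occur and $p_t$ takes exactly two values. Let $S_+$ be the union of the smaller blocks and $S_-$ the union of the larger ones. Then
\begin{equation}\label{eq:pt}
p_t=u+\eps v,\qquad v=\frac{\mathbf 1_{S_+}}{|S_+|}-\frac{\mathbf 1_{S_-}}{|S_-|},
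\end{equation}
where $\eps=\eps(t)$ is positive and tends to zero with $t$. This is the only use that our reduction makes of non-divisibility.

\begin{corollary}[Maximum of $I$ with one smaller alphabet]\label{cor:I}
Let $n\ge3$, let $U$ be $a$-ary, and let $X_1,\ldots,X_{n-1}$ be $b$-ary. Then
\[
\max I(U,X_1,\ldots,X_{n-1})=(n-1)\log\sum_{c=1}^a b_c^{(n-2)/(n-1)}.
\]
\end{corollary}

\begin{proof}
We have $I=\sum_iH(X_i)-H(X_1,\ldots,X_{n-1}|U)$, and the last entropy is at least the average of the $H(X_i|U)$. Hence $I$ is at most the average of $(n-2)H(X_i)+MI(X_i,U)$, with equality if all $X_i$ coincide. Apply Lemma~\ref{lem:bias} with $t=1/(n-2)$.
\end{proof}

\begin{example}
For $a=2$ and $b=3$ the blocks have sizes $1$ and $2$, and $v=(1,-\frac12,-\frac12)$. For one binary and two ternary variables, the case computed by Rauh~\cite{Rauh}, the corollary gives the maximum $2\log(1+\sqrt2)$.
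\end{example}

\section{Factorized measures with divisible alphabet sizes}
\label{sec:chain}

For each $\lambda\in\Lambda$ choose an index $k(\lambda)\in\lambda$ with the largest alphabet. Proposition~\ref{prop:AK} gives
\[
I_\Lambda\le J_\Lambda:=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\ \sum_{i\in\lambda\setminus\{k(\lambda)\}}\log N_i .
\]

\begin{proposition}[Maximizers for divisible sizes]\label{prop:chain}
Suppose that $N_i$ divides $N_j$ whenever $N_i\le N_j$. Then $\max I_\Lambda=J_\Lambda$ for every $\Lambda$. The maximizers are the distributions under which, for all $\lambda\in\Lambda$ and $i\in\lambda\setminus\{k(\lambda)\}$, the variable $X_i$ is uniform and is a function of $X_{k(\lambda)}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:AK} it suffices to exhibit one such distribution. As in~\cite{AK}, take $X_i=\lfloor N_i\omega\rfloor$ with $\omega$ uniform on $[0,1)$.
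\end{proof}

For arbitrary sizes, we can keep the functional dependence and give up a little uniformity. The dyadic partitions used for this are familiar from Huffman coding; compare~\cite{Gallager}.

\begin{proposition}[Approximate maximizers for arbitrary sizes]\label{prop:approx}
For any $N_1,\ldots,N_n\ge2$ there is an explicit distribution under which
\[
I_\Lambda\ge\frac{3}{2\log_23}\,J_\Lambda\ge0.946\max I_\Lambda\qquad\text{for every }\Lambda .
\]
\end{proposition}

\begin{proof}
Let $\mathcal P_1$ be the trivial partition of $[0,1)$, and obtain $\mathcal P_{N+1}$ from $\mathcal P_N$ by bisecting a longest interval. Let $X_i$ be the interval of $\mathcal P_{N_i}$ that contains a uniform point $\omega$. The partitions are nested, so the multi-information of the margin $\lambda$ is $\sum_{i\in\lambda\setminus\{k(\lambda)\}}H(X_i)$.

If $N=2^j(1+x)$ with $0\le x<1$, then $\mathcal P_N$ has an entropy of $j+x$ bits. This falls short of $\log_2N$ by $\log_2(1+x)-x<0.087$. The ratio $(j+x)/\log_2N$ therefore exceeds $0.95$ for $N\ge4$. It equals $1$ for $N=2$ and $3/(2\log_23)$ for $N=3$.
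\end{proof}

\section{Factorized measures with non-divisible alphabet sizes}
\label{sec:hard}

Let $G$ be a loopless graph with at least one edge, with parallel edges allowed. Denote by $\mc(G)$ the largest fraction of its edges that cross a bipartition of the vertices.

\begin{theorem}[Maximum of $I_\Lambda$ vs.\ maximum cut]\label{thm:main}
Let $2\le a<b$ with $a\nmid b$, and let $\eta>0$. There are constants $c_0\in\mathbb R$ and $c_1>0$, and a polynomial-time algorithm, with the following property. Given $G$, the algorithm produces a system of $n$ variables, one $a$-ary and all others $b$-ary, and the edge set $\Lambda$ of a simple connected bipartite graph on these variables, such that $|\Lambda|\le5n$ and
\[
\big|\max I_\Lambda-c_0-c_1\mc(G)\big|\le\eta\,c_1 .
\]
\end{theorem}

The constants depend on $a,b,\eta$, but not on $G$. Before proving the theorem, we derive the classification of alphabet sizes.

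\begin{corollary}[Divisible vs.\ non-divisible sizes]\label{cor:dichotomy}
Let $\mathcal N$ be a set of integers greater than one, and consider systems with alphabet sizes in $\mathcal N$. If $\mathcal N$ is totally ordered by divisibility, then $\max I_\Lambda=J_\Lambda$ for every $\Lambda$. Otherwise there are rational numbers $0<\tau_1<\tau_2$ such that, given the sizes and $\Lambda$, it is NP-hard to distinguish
\[
\max I_\Lambda\le\tau_1\qquad\text{from}\qquad\max I_\Lambda\ge\tau_2,
\]
even for systems and families of the kind described in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The first statement is Proposition~\ref{prop:chain}. Otherwise $\mathcal N$ contains $a<b$ with $a\nmid b$. There are constants $0<\theta_1<\theta_2<1$ for which it is NP-hard to distinguish $\mc(G)\le\theta_1$ from $\mc(G)\ge\theta_2$; see~\cite{PY,ALMSS,Hastad}. Apply Theorem~\ref{thm:main} with $\eta=(\theta_2-\theta_1)/4$, and choose $\tau_1<\tau_2$ strictly between $c_0+c_1(\theta_1+\eta)$ and $c_0+c_1(\theta_2-\eta)$.
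\end{proof}

In the second case, unless $\mathrm P=\mathrm{NP}$, no description of the maximizers allows one to compute the pair margins of a maximizer in polynomial time. The same is true for distributions within $(\tau_2-\tau_1)/2$ of the maximum.

\medskip

We now set up the construction. With $\eps=\eps(t)$ and $v$ as in~\eqref{eq:pt}, put
\[
\ell=\log(1/\eps),\qquad K=\sqrt\ell .
\]
Asymptotic notation refers to $t\to0$, with $a$ and $b$ fixed.

\begin{definition}
A joint distribution of $b$-ary variables that include $A$ and $C$ is \emph{calibrated} if $A$ is uniform and the distribution of $C$ is a permutation of $p_t$. It is \emph{aligned} if, in addition, $C$ has distribution $p_t$, no relabeling of $A$ decreases $\Pr(A\ne C)$, and no relabeling of any further variable $T$ decreases $\Pr(T\ne A)$. We denote by $d_0$ the minimum of $d(A,C)$ over calibrated distributions.
\end{definition}

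A calibrated distribution can be aligned by relabeling first $C$, then $A$, and then the other variables. This changes no entropy. Comparing the margins of $A$ and $C$ shows that $\Pr(A\ne C)\ge\eps$.

For seven $b$-ary variables $A,B,C,X,X',Y,Z$, define the \emph{cost} $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2+\Gamma_3$, where
\begin{align*}
\Gamma_0&=2K\big(d(A,C)-d_0\big),\\
\Gamma_1&=K\left(\frac{2d(A,B)+3d(B,C)}{\ell}+\frac{2\,\delta(B)}{b\|v\|^2\eps}-\frac{11}4\,\eps\right),\\
\Gamma_2&=\frac K\ell\Big(e(A,X,B)+e(A,X',B)+e(B,Y,C)\Big)+K\,e(A,Z,C)\\
&\qquad+\ell\,\big(\delta(X)+\delta(X')+\delta(Y)+\delta(Z)\big),\\
\Gamma_3&=\frac{e(A,X,Y,C)}{\log2}+\frac{d(X,B)+d(Y,B)}{\ell}+\frac{d(X',Z)+d(Y,Z)}{\ell}.
\end{align*}
The term $\Gamma_0$ asks for a nearly optimal coupling of $A$ and $C$, and $\Gamma_1$ places $B$ halfway between them. The term $\Gamma_2$ keeps $X,X'$ between $A$ and $B$, keeps $Y$ between $B$ and $C$, and keeps $Z$ between $A$ and $C$. Finally, $\Gamma_3$ is smallest when $X$ and $X'$ make opposite choices.

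To state this precisely, write $x\oplus y=x+y-2xy$ for $x,y\in[0,1]$. This is the probability that independent bits with means $x$ and $y$ differ. For states $i\ne j$ and a variable $T$, put
\[
\pi_{ij}=\Pr(A=i,\,C=j\mid A\ne C),\qquad \alpha_{ij}(T)=\Pr(T=j\mid A=i,\,B=C=j),
\]
with $\alpha_{ij}(T)=0$ if the conditioning event has probability zero.

\begin{proposition}[Cost of an edge]\label{prop:cost}
The following hold as $t\to0$.
\begin{enumerate}
\item[(i)] There is a calibrated triple $(A,B,C)$ such that, whenever each of $X,X'$ is chosen to be a copy of $A$ or of $B$, there are copies $Y,Z$ of variables among $A,B,C$ with $\Gamma=(2+o(1))\eps$ if the two choices agree, and $\Gamma=(\frac32+o(1))\eps$ if they differ.
\item[(ii)] Uniformly over all aligned distributions of the seven variables,
\[
\Gamma\ge\eps\Big(2-\frac12\sum_{i\ne j}\pi_{ij}\,\big(\alpha_{ij}(X)\oplus\alpha_{ij}(X')\big)-o(1)\Big).
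\]
\end{enumerate}
\end{proposition}

We prove this proposition in Section~\ref{sec:cost}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Discard the isolated vertices of $G$ and orient its edge set $E$ arbitrarily. Take $b$-ary variables $A,B,C$, a $b$-ary variable $X_k$ for each vertex $k$, and $b$-ary variables $Y_\gamma,Z_\gamma$ for each edge $\gamma$. Let
\[
\overline\Gamma=\frac1{|E|}\sum_{\gamma=(k,k')\in E}\Gamma(A,B,C,X_k,X_{k'},Y_\gamma,Z_\gamma).
\]
All error terms below are uniform in $G$.

\smallskip

We show first that
\begin{equation}\label{eq:calmin}
\min_{\text{calibrated}}\overline\Gamma=\eps\big(2-\tfrac12\mc(G)+o(1)\big).
\end{equation}
For the upper bound, set $X_k=A$ on one side of a maximum cut and $X_k=B$ on the other, and use Proposition~\ref{prop:cost}(i). For the lower bound, align the joint distribution of all variables. For fixed $i\ne j$, put each vertex $k$ independently on the first side of a cut with probability $\alpha_{ij}(X_k)$. The expected fraction of cut edges is the average of $\alpha_{ij}(X_k)\oplus\alpha_{ij}(X_{k'})$ over $E$, so this average is at most $\mc(G)$. Averaging Proposition~\ref{prop:cost}(ii) over $E$ now proves~\eqref{eq:calmin}.

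\smallskip

Next we remove the calibration constraint. Add an $a$-ary variable $U$ and put
\[
\Pi=\delta(A)+\psi(t)-H(C)-t\,MI(C,U).
\]
By Lemma~\ref{lem:bias}, we have $\Pi\ge0$, every distribution with $\Pi=0$ is calibrated, and every calibrated distribution extends to one with $\Pi=0$. By compactness there is $\rho=\rho(t)>0$ such that, if $\Pi<\rho$, the distributions of $A$ and $C$ are within total variation distance $\eps^2$ of $u$ and of a permutation of $p_t$, respectively. Let $M=M(t)$ be the maximum of $|\Gamma|$ over all distributions of seven $b$-ary variables, and take any $W>2M/\rho$.

A minimizer of $\overline\Gamma+W\Pi$ satisfies $W\Pi\le2M$, and hence $\Pi<\rho$. It can therefore be made calibrated by changing each of $A$ and $C$ with probability at most $\eps^2$. By~\eqref{eq:fano} and the triangle inequality, each distance changes by $O(\eps^2\ell)$. The distances have coefficients $O(K)$ in $\Gamma$, and $\delta(A)$, $\delta(C)$ do not occur. Thus $\overline\Gamma$ changes by $O(K\eps^2\ell)=o(\eps)$. It follows that, uniformly in $W>2M/\rho$,
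\begin{equation}\label{eq:freemin}
\min\big(\overline\Gamma+W\Pi\big)=\eps\big(2-\tfrac12\mc(G)+o(1)\big),
\end{equation}
where the minimum is now over all joint distributions.

\smallskip

It remains to express this objective as a factorized multi-information. Expand the excesses in $\Gamma$. Only three distances receive negative contributions, namely $d(A,B)$, $d(B,C)$ and $d(A,C)$. Their total coefficients are $0$, $2K/\ell$ and $K-1/\log2$. For small $t$, all distances thus have nonnegative coefficients. By~\eqref{eq:MId},
\begin{equation}\label{eq:weighted}
-\Gamma-W\Pi=\text{const}+\sum_{\{T,T'\}}w_{TT'}\,MI(T,T')+\sum_{T\ne U}h_T\,H(T),
\end{equation}
with all $w_{TT'}\ge0$. The only positive weight at $U$ is $w_{CU}=tW$, and all other weights are $O(K)$. Moreover, $h_A$ and $h_C$ are $W-O(K)$, and $h_T\ge K^2-O(K)$ for $T=B,X,X',Y,Z$.

Fix $t<1/9$ sufficiently small, and then $W$ sufficiently large, so that the error in~\eqref{eq:freemin} is at most $\eta\eps/4$ and
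\begin{equation}\label{eq:dominate}
h_T>9\sum_{T'}w_{TT'}\qquad\text{for all }T\ne U.
\end{equation}
Replace the positive coefficients in~\eqref{eq:weighted} by positive rationals, so close that~\eqref{eq:dominate} persists and the function changes everywhere by at most $\eta\eps/4$. Drop the constant term, and multiply by a positive integer $L$ that makes every $w_{TT'}$ an integer and every $h_T$ a multiple of $9$. Let $\kappa$ be the sum of all resulting coefficients. None of these choices depends on $G$.

Let $F$ be the sum of the copies of this function over the edges of $G$. Condition~\eqref{eq:dominate} is preserved under summation, and the pairs of positive weight form a connected graph on all variables. Proposition~\ref{prop:weights} below therefore gives, in polynomial time, a family $\Lambda$ of the required kind with $|\Lambda|=\kappa|E|$ and $\max I_\Lambda=\max F/(\kappa|E|)$. By~\eqref{eq:freemin}, there is a constant $c_0$, independent of $G$, with
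\[
\Big|\max I_\Lambda-c_0-\frac{L\eps}{2\kappa}\mc(G)\Big|\le\frac L\kappa\cdot\frac{\eta\eps}2 .
\]
The theorem follows with $c_1=L\eps/(2\kappa)$.
\end{proof}

\section{Minimizers of the cost function}
\label{sec:cost}

Both parts of Proposition~\ref{prop:cost} use the following expansion of $\Gamma_1$. Suppose that $A$ is uniform, that $C$ has distribution $p_t$, and that $\Pr(A\ne B)$ and $\Pr(A\ne C)$ are $O(\eps)$. Then $B$ has distribution $u+\eps z$ with $z$ bounded. Put
\[
s=\sum_{i\in S_+}z_i,\qquad r_1=\frac{\Pr(A\ne B)}{\eps}-s,\qquad r_2=\frac{\Pr(B\ne C)}{\eps}-(1-s).
\]
Comparing the probabilities that $A$, $B$ and $C$ lie in $S_+$ shows that $r_1,r_2\ge0$. Since the entries of $z$ sum to zero, $\langle z,v\rangle=s\|v\|^2$, and so $\|z\|^2=s^2\|v\|^2+\|z-sv\|^2$. Lemma~\ref{lem:small}(a), equation~\eqref{eq:taylor} and the identity $2s+3(1-s)+s^2-\frac{11}4=(s-\frac12)^2$ give
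\begin{equation}\label{eq:G1}
\frac{\Gamma_1}{K\eps}=2r_1+3r_2+\Big(s-\frac12\Big)^2+\frac{\|z-sv\|^2}{\|v\|^2}+O(1/\ell).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(i)]
There is a coupling of $u$ and $p_t$ with disagreement probability $\eps$, so $d_0\le\eps\ell+O(\eps)$ by~\eqref{eq:fano}. Let $(A,C)$ be an aligned pair attaining $d_0$, and let $q=\Pr(A\ne C)\ge\eps$. By Lemma~\ref{lem:small}, first $q=O(\eps)$, and then $q=\eps+O(\eps/\ell)$.

Let $B$ equal $A$ or $C$ according to an independent fair coin. Then $\Gamma_0=0$. In~\eqref{eq:G1} we have $z=v/2$, $s=\frac12$ and $r_1=r_2=O(1/\ell)$, so $\Gamma_1=O(\eps/K)$.

We next compute $e(A,B,C)$. Given $B=i$, the events $A\ne i$ and $C\ne i$ are disjoint and have conditional probabilities $r,r'=O(\eps)$. The ratio of the conditional distribution of $(A,C)$ to the product of its margins is $1/(1-r')$ on the first event, $1/(1-r)$ on the second, and at most $1$ elsewhere. Hence
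\[
MI(A,C|B=i)\le-r\log(1-r')-r'\log(1-r)=O(\eps^2).
\]
Since $H(B|A,C)=q\log2$, Lemma~\ref{lem:excess} gives $e(A,B,C)=\eps\log2+o(\eps)$.

Choose $Y$ and $Z$ according to the following table. The last three columns list the limits of the three summands of $\Gamma_3/\eps$, obtained from the preceding estimate and Lemma~\ref{lem:small}(a).
\begin{center}
\begin{tabular}{cc@{\qquad}cc@{\qquad}ccc}
\toprule
$X$&$X'$&$Y$&$Z$&first&second&third\\
\midrule
$A$&$A$&$C$&$A$&$0$&$1$&$1$\\
$B$&$B$&$B$&$A$&$1$&$0$&$1$\\
$A$&$B$&$C$&$C$&$0$&$1$&$1/2$\\
$B$&$A$&$B$&$A$&$1$&$0$&$1/2$\\
\bottomrule
\end{tabular}
\end{center}
In every row the excesses in $\Gamma_2$ vanish, and so $\Gamma_2=O(\ell\eps^2)$ by~\eqref{eq:taylor}. Thus $\Gamma=\Gamma_3+o(\eps)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(ii)]
If the statement fails, there are $\xi>0$ and a sequence of aligned distributions, with $t\to0$, along which
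\begin{equation}\label{eq:contra}
\frac\Gamma\eps\le2-\frac12\sum_{i\ne j}\pi_{ij}\,\big(\alpha_{ij}(X)\oplus\alpha_{ij}(X')\big)-\xi .
\end{equation}
In particular $\Gamma\le2\eps$. We will rescale these distributions and evaluate the cost in the limit.

\smallskip

\emph{The position of $B$.} The terms $\Gamma_0,\Gamma_2,\Gamma_3$ are nonnegative, so $\Gamma_1\le2\eps$. It follows that $d(A,B)$ and $d(B,C)$, and hence $d(A,C)$, are $O(\eps\ell)$. By Lemma~\ref{lem:small}(b) and alignment, $\Pr(A\ne B)$ and $\Pr(A\ne C)$ are $O(\eps)$. Thus~\eqref{eq:G1} applies. Its left side is at most $2/K$, so
\begin{equation}\label{eq:mid}
z\to\frac v2,\qquad\frac{\Pr(A\ne B)}\eps\to\frac12,\qquad\frac{\Pr(B\ne C)}\eps\to\frac12 .
\end{equation}
It also gives $\Gamma_1\ge-O(\eps/K)$. Consequently,
\begin{equation}\label{eq:budget}
\Gamma_0=O(\eps),\qquad\Gamma_2=O(\eps),\qquad\Gamma\ge\Gamma_3-o(\eps).
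\end{equation}

\smallskip

\emph{The limit measure.} By~\eqref{eq:budget}, the excesses $e(A,X,B)$, $e(A,X',B)$ and $e(B,Y,C)$ are $o(\eps\ell)$, and $e(A,Z,C)=o(\eps)$. Hence all seven variables are at distance $O(\eps\ell)$ from $A$. By Lemma~\ref{lem:small}(b) and alignment, each differs from $A$ with probability $O(\eps)$. Restrict the joint distribution to the nonconstant strings of length seven and divide it by $\eps$. Along a subsequence, this converges to a finite measure $\mu$. By Lemma~\ref{lem:small}(a), any two of the variables satisfy
\begin{equation}\label{eq:limit}
\frac{d(T,T')}{\eps\ell}\to\mu(T\ne T').
\end{equation}

The inequality $\mathbf 1_{T\ne T'}+\mathbf 1_{T'\ne T''}\ge\mathbf 1_{T\ne T''}$ is tight exactly when $T'\in\{T,T''\}$. For the four triples in $\Gamma_2$, its two sides have the same $\mu$-integral, by~\eqref{eq:limit}. This also holds for $(A,B,C)$, because $\mu(A\ne C)\ge1=\mu(A\ne B)+\mu(B\ne C)$ by~\eqref{eq:mid}. Therefore, $\mu$-almost everywhere,
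\begin{equation}\label{eq:between}
B,Z\in\{A,C\},\qquad X,X'\in\{A,B\},\qquad Y\in\{B,C\}.
\end{equation}
In particular, $\mu$ is a probability measure supported on $\{A\ne C\}$, and $\pi_{ij}$ converges to $\mu_{ij}:=\mu(A=i,C=j)$. We call the event $\{A=i,C=j\}$ a \emph{cell}.

\smallskip

\emph{The variable $B$ bisects every cell.} Constant strings contribute equally to the margins of all variables. Hence, by~\eqref{eq:pt} and~\eqref{eq:mid}, every state $i$ satisfies
\begin{equation}\label{eq:flow}
\mu(C=i)-\mu(A=i)=v_i,\qquad\mu(B=i)-\mu(A=i)=v_i/2 .
\end{equation}
Summing the first identity over $S_+$ shows that $A\in S_-$ and $C\in S_+$ almost everywhere. Define
\[
f_{ij}=\mu(A=i,\,B=C=j)-\mu_{ij}/2\qquad(i\in S_-,\ j\in S_+),
\]
and $f_{ij}=0$ otherwise. Then $|f_{ij}|\le\mu_{ij}/2$. By~\eqref{eq:between} and~\eqref{eq:flow}, both terms in this definition have row sums $-v_i/2$ and column sums $v_j/2$. So all row and column sums of $f$ vanish.

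Let $p$ be the distribution of $(A,C)$. For small $t$, both $p+\eps f$ and $p-\eps f$ are nonnegative and have the same margins as $p$. The definition of $d_0$ gives
\[
d(A,C)-d_0\ge H(p)-\tfrac12H(p+\eps f)-\tfrac12H(p-\eps f).
\]
Put $\varphi(x)=-x\log x$. Since $\varphi(\eps x)=\eps\varphi(x)+\eps\ell x$ and the linear terms cancel, the right side divided by $\eps$ converges to
\[
\sum_{i\ne j}\Big(\varphi(\mu_{ij})-\tfrac12\varphi(\mu_{ij}+f_{ij})-\tfrac12\varphi(\mu_{ij}-f_{ij})\Big).
\]
The left side is $\Gamma_0/(2K)=o(\eps)$. Strict concavity of $\varphi$ forces $f=0$. Thus the events $B=A$ and $B=C$ each carry half the mass of every cell.

\smallskip

\emph{The cost of a cell.} For any tuple $\mathbf T$ of our variables, dropping the diagonal cells and the cells with $\mu_{ij}=0$ gives
\begin{equation}\label{eq:entlim}
\liminf\frac{H(\mathbf T|A,C)}\eps\ge\sum_{\mu_{ij}>0}\mu_{ij}\,H_\mu(\mathbf T|A=i,C=j).
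\end{equation}
By Lemma~\ref{lem:excess}, $H(Z|A,C)\le e(A,Z,C)=o(\eps)$. Hence $Z$ is almost everywhere constant on each cell, and it equals $A$ or $C$ there.

Fix a cell with $\mu_{ij}>0$ and condition $\mu$ on it. Let $\alpha$ and $\alpha'$ be the probabilities of $X=B$ and of $X'=B$ given $B=C$. These are the limits of $\alpha_{ij}(X)$ and $\alpha_{ij}(X')$. Let $\beta$ be the probability of $Y=B$ given $B=A$. By~\eqref{eq:between}, we have $Y=j$ on the half where $B=C$, and $X=X'=i$ on the half where $B=A$. We bound the contributions of the cell to the three summands of $\Gamma_3$.

The pair $(X,Y)$ equals $(j,j)$ with probability $\alpha/2$, equals $(i,i)$ with probability $\beta/2$, and equals $(i,j)$ otherwise. Its entropy is a concave function of $(\alpha,\beta)\in[0,1]^2$, with value $0$ at the origin and $\log2$ at the other three corners. By Jensen's inequality it is at least $(\alpha+\beta-\alpha\beta)\log2$.

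The probabilities of $X\ne B$ and of $Y\ne B$ sum to $1-(\alpha+\beta)/2$.

The probabilities of $X'\ne Z$ and of $Y\ne Z$ sum to $1+(\alpha'-\beta)/2$ if $Z=A$, and to $1-(\alpha'-\beta)/2$ if $Z=C$.

After dividing the entropy by $\log2$, the total is at least
\[
2+\tfrac12\big((\alpha\oplus\beta)-|\alpha'-\beta|\big)\ge2-\tfrac12(\alpha\oplus\alpha').
\]
Here we used $|\alpha'-\beta|\le|\alpha'-\alpha|+|\alpha-\beta|$ and the inequality $|x-y|\le x\oplus y$ on $[0,1]^2$.

Sum this bound over the cells with weights $\mu_{ij}$. Since $e(A,X,Y,C)\ge H(X,Y|A,C)$ by Lemma~\ref{lem:excess}, equations~\eqref{eq:limit} and~\eqref{eq:entlim} give
\[
\liminf\frac{\Gamma_3}\eps\ge2-\frac12\lim\sum_{i\ne j}\pi_{ij}\,\big(\alpha_{ij}(X)\oplus\alpha_{ij}(X')\big).
\]
In view of~\eqref{eq:budget}, this contradicts~\eqref{eq:contra}.
\end{proof}

\section{Weights and bipartite graphs}
\label{sec:weights}

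The proof of Theorem~\ref{thm:main} led to a weighted sum of mutual informations and entropies. We now show that such a sum has exactly the same maximum as an unweighted sum over a bipartite graph, provided that the entropy coefficients are large enough.

\begin{proposition}\label{prop:weights}
Let $\mathcal V$ be a finite nonempty set of $b$-ary variables, let $U$ be $a$-ary, and let
\[
F=\sum_{\{T,T'\}\subseteq\mathcal V\cup\{U\}}w_{TT'}\,MI(T,T')+\sum_{T\in\mathcal V}9m_T\,H(T).
\]
Suppose that the $w_{TT'}$ are nonnegative integers and that the $m_T$ are positive integers with $m_T\ge\sum_{T'}w_{TT'}$. Then there is a simple bipartite graph with edge set $\Lambda$ on $n=1+\sum_T(2m_T+8)$ variables, one $a$-ary and the others $b$-ary, such that
\[
|\Lambda|=\sum_{\{T,T'\}}w_{TT'}+\sum_T9m_T\le5n\qquad\text{and}\qquad|\Lambda|\max I_\Lambda=\max F.
\]
The graph can be constructed in time polynomial in $n$. It is connected if the pairs of positive weight form a connected graph on $\mathcal V\cup\{U\}$.
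\end{proposition}

\begin{proof}
Replace each $T\in\mathcal V$ by a \emph{cluster} with two halves $T^+$ and $T^-$. Each half is a complete bipartite graph between four \emph{hubs} and $m_T$ \emph{satellites}. Join the satellites of the two halves by a perfect matching. The cluster then has $9m_T$ internal edges.

Order each pair $\{T,T'\}\subseteq\mathcal V$ arbitrarily, and add $w_{TT'}$ edges from satellites of $T^+$ to satellites of $(T')^-$. Add $w_{TU}$ edges from satellites of $T^+$ to $U$. By hypothesis, we can choose these external edges so that each satellite meets at most one of them. The graph is simple. One side of a bipartition consists of the satellites of the positive halves and the hubs of the negative halves. The statements on size and connectivity follow from the construction.

Let $\Phi=|\Lambda|I_\Lambda$. If all variables in each cluster coincide, then $\Phi=F$. It therefore suffices to show that any joint distribution can be brought to this form without decreasing $\Phi$. By~\eqref{eq:MId},
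\begin{equation}\label{eq:Phi}
\Phi=\frac12\sum_{R}\deg(R)\,H(R)-\sum_{\{R,R'\}\in\Lambda}d(R,R').
\end{equation}

Consider one half, with satellites $R_1,\ldots,R_m$. Its hubs are nonadjacent and have the same neighbors. As in Zykov's symmetrization, we may replace all four by copies of a hub $S$ with the largest contribution to $\Phi$. Put $\sigma=\sum_jd(S,R_j)$.

For each vertex $R$ of this half, consider the joint distribution obtained by replacing every variable of the half by a copy of $R$. Average the resulting values of $\Phi$ with weights proportional to $\deg(R)$. The first sum in~\eqref{eq:Phi} is unchanged on average. In the second sum, the contribution of the edges within the half drops from $4\sigma$ to zero. The degrees in the half sum to at least $9m$, and each satellite has degree at most $6$, so the average of $d(S,R)$ is at most $6\sigma/(9m)$. At most two edges leave the half at $R_j$, and the distance along each of them increases by at most $d(R_j,S)+d(S,R)$. The average total increase is thus at most
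\[
2\sigma+2m\cdot\frac{6\sigma}{9m}=\frac{10}3\,\sigma\le4\sigma.
\]
Hence some choice of $R$ does not decrease $\Phi$. Apply this to all halves in turn.

Now the halves of a cluster $T$ consist of copies of two variables $R^+$ and $R^-$. Replace the whole cluster by copies of one of them, and average over the two choices with weights proportional to the degree sums of the halves. Again the first sum in~\eqref{eq:Phi} is unchanged on average. The contribution of the matching to the second sum drops by $m_T\,d(R^+,R^-)$. There are at most $m_T$ external edges, and the distance along each increases by at most $d(R^+,R^-)$. So one of the two choices does not decrease $\Phi$. Treating all clusters in this way completes the proof.
\end{proof}

\section{Discussion}
\label{sec:disc}

We classified the sets of alphabet sizes according to the difficulty of maximizing the factorized multi-information over an arbitrary family of margins. Either all margins can be maximized simultaneously, or the problem is NP-hard to approximate within some constant factor.

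\paragraph{Equal vs.\ unequal alphabets}
For a connected covering by pairs of $b$-ary variables, the maximizers do not depend on the covering~\cite{MM}. Once a single alphabet is reduced to a size that does not divide $b$, the maximum can encode the maximum cut of any graph to any fixed precision (Theorem~\ref{thm:main}). A constant gap requires the exceptional variable to lie in a constant fraction of the pairs. Indeed, if it lies in $k$ pairs, then $(1-k/|\Lambda|)\log b\le\max I_\Lambda\le\log b$.

\paragraph{$I_\Lambda$ vs.\ $I$}
On the state spaces of Theorem~\ref{thm:main}, the full multi-information is maximized by making all $b$-ary variables equal (Corollary~\ref{cor:I}). The difficulty is therefore introduced by the factorization. It also depends on the freedom to choose $\Lambda$. We claim no hardness for the two particular families emphasized in~\cite{MM}, namely all pairs (FMI) and perfect matchings (SFMI).

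\subsection*{Open directions}
The gap in Corollary~\ref{cor:dichotomy} comes from compactness arguments, and we have not estimated it. Assuming $\mathrm P\ne\mathrm{NP}$, Proposition~\ref{prop:approx} and Corollary~\ref{cor:dichotomy} place the approximation threshold for binary and ternary variables between $0.946$ and a constant smaller than one. Its value is open. It would also be interesting to know whether the hardness persists for graphs of bounded degree when many variables of each size are allowed.

\end{document}
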